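\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\sigma_\lambda}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stable recovery of clipped and rectified band-pass signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that clipping at any level $\lambda>0$ is a bi-Lipschitz map on peak-limited band-pass signals in any number of variables. The lower Lipschitz bound is at least a power of $\lambda$, independently of the duration of the signal. Samples of density $O(1/\lambda)$ suffice, and both this density and the spectral gap at the origin are necessary. On the same signals, ReLU has an inverse which is H\"older but not Lipschitz. In one variable, we determine the optimal exponents up to a factor $1+o(1)$ as the ratio $\beta$ of the highest to the lowest frequency grows. They are $2\beta$ for clipping and $\beta$ for ReLU.
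\end{abstract}

\section{Introduction}

A recording device with a limited dynamic range cuts off the peaks of a waveform, and a rectifier removes its negative part. Both apply a non-linear activation function to linear measurements, and in both cases the signal itself decides which measurements are lost. For finite frames, Freeman and Haider \cite{FH} bounded the stability of recovery in terms of one number, the least lower frame bound of the measurements that survive. To apply such a result, one has to estimate this number uniformly over all inputs. This has been done for random frames. We treat the deterministic example that motivates the theory, where the measurements are the values of a band-limited waveform or image.

The spectrum of a bounded function on $\RR^d$ is the support of its Fourier transform, normalized so that $e^{i\xi\cdot x}$ has spectrum $\{\xi\}$. We fix a \emph{band ratio} $\beta>1$ and put
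\[
a=1/\beta,\qquad S=\{\xi\in\RR^d: a\le|\xi|\le1\}.
\]
After a dilation, every compact set of frequencies that avoids the origin lies in such an annulus. Our input domain is the convex set of \emph{peak-limited band-pass signals}
\[
X=\{f\in C(\RR^d;\RR):\ \|f\|_\infty\le1,\ f\text{ has spectrum in }S\}.
\]
No bound on the energy or the duration of $f$ is imposed. We write $PW_S$ for the real functions in $L^2(\RR^d)$ with spectrum in $S$. Point evaluations form a continuous Parseval frame for $PW_S$, and $X$ contains a ball of this space. We consider the three activations of \cite{FH}.

\medskip\noindent
\textbf{A. ReLU or half-wave rectification}. We observe $\relu(f)=\max(0,f)$, so the measurement at $x$ is \emph{activated} if $f(x)\ge0$. Stability is described by the modulus
\[
\omega(\delta)=\inf\{\|\relu(f)-\relu(g)\|_\infty:\ f,g\in X,\ \|f-g\|_\infty\ge\delta\}.
\]

\noindent
\textbf{B. $\lambda$-Saturation or clipping}. We observe $\sat(f)$, where $\sat(t)=\operatorname{sign}(t)\min(|t|,\lambda)$. The measurement at $x$ is activated if $|f(x)|\le\lambda$. The optimal lower Lipschitz bound is
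\[
\kappa(\lambda)=\inf\Big\{\frac{\|\sat(f)-\sat(g)\|_2}{\|f-g\|_2}:\ f\ne g\in X\cap L^2\Big\}.
\]

\noindent
\textbf{C. Phase retrieval}. We observe $|f|$ and ask for $f$ up to sign. This is known to be unstable in infinite dimensions \cite{CCD}, and we include it only for comparison.

\medskip
For discrete measurements we use the following sets. Given $m\in\NN$ and $\ell=\lceil1/\lambda\rceil$, let
\begin{equation}\label{eq:Lambda}
\Lambda_\lambda=\bigcup_{j=1}^d\ \tfrac1m\big(\ZZ^{j-1}\times\tfrac1\ell\ZZ\times\ZZ^{d-j}\big).
\end{equation}
This set has density at most $dm^d\ell$, and it is a uniform grid if $d=1$. Our main result reads as follows.

\begin{tcolorbox}[title={\textbf{Theorem 1 (Stability for band-pass signals).}}]
\itshape
Let $d\ge1$ and $\beta>1$. There are $\theta,c>0$ and $m\in\NN$, depending only on $d$ and $\beta$, with the following properties.

\medskip
(i) For all $f,g\in X$,
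\[
c\,\|f-g\|_\infty^\theta\le\|\relu(f)-\relu(g)\|_{\ell^\infty(m^{-1}\ZZ^d)}.
\]
ReLU has no positive lower Lipschitz bound on $X$.

\medskip
(ii) For all $f,g\in X$, $0<\lambda\le\frac12$ and $1\le p\le\infty$,
\[
\lambda^\theta\|f-g\|_p\le\|\sat(f)-\sat(g)\|_p\le\|f-g\|_p .
\]
The lower bound also holds with the middle norm taken in $\ell^p(\Lambda_\lambda)$. For $p=2$, sampling density of order $1/\lambda$ is necessary for any positive lower Lipschitz bound.

\medskip
(iii) Let $d=1$, $\eps>0$ and $\beta\ge\beta_0(\eps)$. For all sufficiently small $\lambda$ and $\delta$,
\[
\lambda^{2\beta+4}\le\kappa(\lambda)\le\lambda^{(2-\eps)\beta},
\qquad
\delta^{\beta+3}\le\omega(\delta)\le\delta^{(1-\eps)\beta}.
\]
The two lower bounds hold for every $\beta>1$.
\end{tcolorbox}

The gap at the origin cannot be dropped. If a symmetric compact spectrum is the closure of its interior, then clipping is stable if and only if that spectrum does not contain $0$ (Proposition \ref{prop:necessary}).

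Recovery of distorted band-limited signals goes back to Beurling and to Landau and Miranker \cite{LM}. Their stable reconstruction requires a distortion with slope bounded away from zero, which excludes clipping and ReLU. Logan \cite{Logan77} showed that, under a non-degeneracy condition, zero crossings determine a signal of less than one octave up to a scalar. Uniqueness from clipped samples of finite-energy signals is studied in \cite{AME}. These uniqueness theorems give no stability bounds. The frame theoretic approach to saturation was introduced in \cite{AFGJR}. For $O(n\lambda^{-1}\log(1/\lambda))$ random vectors on a sphere in $\RR^n$, the optimal lower Lipschitz bound on the Euclidean ball has order $\lambda^{3/2}$ after normalization \cite{AFRT}.

The classical tool for a statement like (ii) is the Logvinenko--Sereda theorem. A signal in $X$ cannot stay saturated on arbitrarily large balls, and that theorem then gives $\kappa(\lambda)>0$. However, saturated stretches of length comparable to $\log(1/\lambda)$ do occur. Used with this information, Kovrijkine's quantitative version \cite{Kov} gives only $\exp(-C\log^2(1/\lambda))$. For ReLU, the inactive stretches can be arbitrarily long. The power laws, their exponents and the sampling density in Theorem 1 therefore need finer information about the activated set.

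Section \ref{sec:2} provides this information. We count sign changes by a Hilbert space argument that works in every dimension, and we obtain sharper estimates in one variable by analytic continuation across the inactive set. In Section \ref{sec:3}, we deduce the stability bounds and construct the signals that show their optimality.

\section{Activated measurements of band-pass signals}\label{sec:2}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and $\beta$. We write $\sinc t=(\sin t)/t$.

\subsection{Linear measurements and interpolation}

Let $\B_b$ be the space of bounded continuous real functions on $\RR^d$ with spectrum in $\{|\xi|\le b\}$. Every $h\in\B_b$ is entire and satisfies $|h(x+iy)|\le e^{b|y|}\|h\|_\infty$. By Bernstein's inequality, its $N$-th derivative along any line is bounded by $b^N\|h\|_\infty$ \cite{Boas}. If $F\in L^1$ has spectrum in $\{|\xi|\le2\}$ and $\Gamma$ is a translate of $\ZZ^d$, then Poisson summation and the sampling theorem give
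\begin{equation}\label{eq:poisson}
\sum_{x\in\Gamma}F(x)=\int F,\qquad \|F\|_\infty\le\sum_{x\in\Gamma}|F(x)|.
\end{equation}
We fix a Schwartz function $\varphi\in\B_1$ with $|\varphi|\le\varphi(0)=1$.

We need some standard inequalities of Remez type, which we prove in the form that will be used.

\begin{lemma}\label{lem:lagrange}
Let $N=nk$, and let $u$ be a smooth real function with $|u^{(N)}|\le b^N$ on an interval $I$. Let $T\subseteq I$ consist of $n$ groups of $k$ points. Suppose that points of the same group are at least $s$ apart, and that points of the groups $l$ and $l'$ are at least $r|l-l'|$ apart. Then
\[
\sup_I|u|\le N\Big(\frac{|I|}{s}\Big)^{k-1}\Big(\frac{2e|I|}{rn}\Big)^{(n-1)k}\max_T|u|+\Big(\frac{eb|I|}{N}\Big)^N.
\]
\end{lemma}

\begin{proof}
We use Lagrange interpolation on $T$. The remainder is at most $(b|I|)^N/N!$. The basis polynomial of a point in group $l$ has numerator at most $|I|^{N-1}$ and denominator at least $s^{k-1}\big(r^{n-1}(l-1)!\,(n-l)!\big)^k$ in modulus. Finally, $(l-1)!\,(n-l)!\ge(n-1)!/2^{n-1}\ge(n/2e)^{n-1}$.
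\end{proof}

A set $W\subseteq I$ of measure at least $\eps|I|$ contains $N$ points that are $\eps|I|/(2N)$ apart. Hence, if $|u^{(N)}|\le b^N$ on $I$, the case $k=1$ gives
\begin{equation}\label{eq:remez}
\sup_I|u|\le(8e/\eps)^N\sup_W|u|+(eb|I|/N)^N.
\end{equation}

Next, let $Q$ be an axis-parallel cube of side $2R$ with $R\ge1$, and let $W\subseteq Q\cap m^{-1}\ZZ^d$ have at least $\eps(mR)^d$ points. Put $\eps'=\eps/(2\cdot3^d)$. We call a line in direction $e_1$ \emph{rich} if it contains at least $\eps'mR$ points of $W$. Each coordinate takes at most $3mR$ values on $W$. Thus, the lines that are not rich contain at most half of $W$, and
\begin{equation}\label{eq:rich}
\text{there are at least }\eps'(mR)^{d-1}\text{ rich lines.}
\end{equation}

\begin{lemma}\label{lem:grid}
For $0<\eps\le1$ and $K\ge1$ there are $m_0$ and $C$, depending only on $d,\eps,K$, such that for all $m\ge m_0$, all $Q$ and $W$ as above, and all $h\in\B_2$ with $\|h\|_\infty\le1$,
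\[
\sup_Q|h|\le e^{CR}\max_W|h|+e^{-KR}.
\]
\end{lemma}

\begin{proof}
For $d=1$, let $N=\lceil\max(K,4e^2)R\rceil$. If $m_0$ is large, then $\#W\ge N$. Taking every $\lfloor\#W/N\rfloor$-th point of $W$, we find $N$ points that are $\eps R/(2N)$ apart. Lemma \ref{lem:lagrange} with $k=1$ gives the claim.

For $d>1$, let $C'$ be the constant in dimension $d-1$ for the parameters $\eps'$ and $K+1$. The one-dimensional case gives $|h|\le e^{C''R}\max_W|h|+e^{-(K+1+C')R}$ on the rich lines within $Q$. By \eqref{eq:rich}, we may apply the case $d-1$ in each slice of $Q$ orthogonal to $e_1$. The resulting error is $2e^{-(K+1)R}\le e^{-KR}$.
\end{proof}

\subsection{Counting sign changes}

That a spectral gap forces oscillation is the content of the Sturm--Hurwitz theorem; see \cite{EN} for the real line. The multivariate bounds in \cite{CMO,Ste} involve the ratio of the $L^1$ and $L^\infty$ norms. We need a local count in which the proportion of sign changes does not depend on the size of $f$. An \emph{edge} of a translate $\Gamma$ of $\ZZ^d$ is a pair $\{x,x+e_j\}\subseteq\Gamma$.

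\begin{proposition}\label{prop:signs}
There are $C_1\ge2$ and $0<\eps_0\le1$, depending only on $d$ and $\beta$, with the following property. Let $f\in X$, $0<\delta\le\frac12$, $|f(x_0)|\ge\delta$ and $R\ge C_1\log(1/\delta)$. Then every translate $\Gamma$ of $\ZZ^d$ has at least $\eps_0R^d$ edges in $x_0+[-R,R]^d$ with $f\ge0$ at one endpoint and $f<0$ at the other.
\end{proposition}

We will build a space that is sent into its orthogonal complement by the sign of $f$, but is almost invariant under slowly varying multipliers. The identity \eqref{eq:HS} that compares the two is familiar from variance estimates for orthogonal polynomial ensembles; see, e.g., \cite{BD}.

\begin{proof}
We assume that $x_0=0$. Let $L\ge2$ be an integer to be fixed, and let $n\ge\log(1/\delta)$ be an integer. Put
\[
\nu=\frac{a}{4\sqrt d\,Ln},\qquad \psi(x)=\prod_{j=1}^d\sinc(\nu x_j)^{2Ln},\qquad w=|f|\psi,\qquad R_0=\frac e\nu,
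\]
and $Q_0=[-R_0,R_0]^d$. The spectrum of $\psi$ lies in $\{|\xi|\le a/2\}$. Let $\mathcal P$ be the space of complex polynomials of degree less than $n$ in each variable. For $q,q'\in\mathcal P$, the function $q\overline{q'}\psi$ is integrable and its spectrum is disjoint from $S$. By \eqref{eq:poisson},
\begin{equation}\label{eq:orth}
\sum_\Gamma fq\overline{q'}\psi=\int fq\overline{q'}\psi=0.
\end{equation}

\emph{Step 1: Localization.} Let $q\in\mathcal P$ have maximum modulus $1$ on $[-n,n]^d$. Let $I$ be a chord of this cube through $0$ and a point where $|q|=1$. We apply \eqref{eq:remez} on $I$ with $\eps=\frac13$ twice. For $u=f$ we take $b=1$ and $N=\lceil2e^2\sqrt d\,n\rceil$, so that the remainder is at most $e^{-2n}\le\delta/2$. For $u=|q|^2$ we take $b=0$ and $N=2dn$. Each of $|f|$ and $|q|^2$ is therefore at least $e^{-Cn}$ on two thirds of $I$. Moreover, $\psi\ge e^{-\sqrt d\,n}$ on $I$, since $\sinc t\ge e^{-|t|}$ for $|t|\le1$. By \eqref{eq:poisson},
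\begin{equation}\label{eq:mass}
\sum_\Gamma|q|^2w\ge\big\||q|^2f\psi\big\|_\infty\ge e^{-C_2n},
\end{equation}
where $C_2$ does not depend on $L$.

On the other hand, Lagrange interpolation at $1,\dots,n$ in each variable gives $|q(x)|\le\prod_j(C(1+|x_j|/n))^n$. With $\mu_j=\max(1,\nu|x_j|)$, we obtain
\[
|q(x)|^2w(x)\le(CL)^{2dn}\prod_j\mu_j^{2n-2Ln}.
\]
Outside of $Q_0$, some $\mu_j$ exceeds $e$. Keeping the factor $\prod_j\mu_j^{-2}$ for the summation, we get
\[
\sum_{\Gamma\setminus Q_0}|q|^2w\le(CL)^{2dn}e^{2n+2-2Ln}(CLn)^d.
\]
We fix $L=L(d,\beta)$ so that this is at most $e^{-C_2n}/16$ for every $n\ge1$. By \eqref{eq:mass}, the space $V=\{q\sqrt w:q\in\mathcal P\}\subseteq\ell^2(\Gamma)$ has dimension $D=n^d$. Each $v\in V$ has at most $\frac1{16}$ of its squared norm outside of $Q_0$.

\emph{Step 2: A random pair of points.} Let $P$ be the orthogonal projection onto $V$, with matrix $P(x,y)$. Choose $(x,y)\in\Gamma^2$ with probability $|P(x,y)|^2/D$. Both marginals are given by $P(x,x)/D\le1/D$. Applying Step 1 to an orthonormal basis of $V$, we see that $x$ and $y$ both lie in $Q_0$ with probability at least $\frac78$. For a unimodular function $u$ on $\Gamma$, regarded as a multiplication operator,
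\begin{equation}\label{eq:HS}
\mathbb E\,u(x)\overline{u(y)}=D^{-1}\operatorname{tr}(uP\bar uP)=D^{-1}\|PuP\|_{HS}^2.
\end{equation}
Let $s=1$ where $f\ge0$ and $s=-1$ elsewhere. Then $PsP=0$ by \eqref{eq:orth}. Hence $s(x)\ne s(y)$ with probability exactly $\frac12$.

\emph{Step 3: The two points are close.} Fix $j$ and $0\le l<n$, and let
\[
u(x)=\Big(\frac{R_0+ix_j}{R_0-ix_j}\Big)^l,\qquad \vartheta=2\arctan\frac{x_j}{R_0}-2\arctan\frac{y_j}{R_0}.
\]
The elements of $\mathcal P$ that are divisible by $(R_0-ix_j)^l$ form a space of dimension $(1-l/n)D$, and $u$ maps this space into $\mathcal P$. Thus \eqref{eq:HS} gives $\mathbb E\cos(l\vartheta)\ge1-l/n$. Let $A(\vartheta)$ be the average of $\cos(l\vartheta)$ over $0\le l<l_0=\lceil n/(32d)\rceil$. Then $\mathbb E(1-A(\vartheta))\le1/(32d)$.

For $x,y\in Q_0$ we have $|x_j-y_j|/R_0\le|\vartheta|\le\pi$ and $|A(\vartheta)|\le\pi/(l_0|\vartheta|)$. So $A(\vartheta)\le\frac12$ if in addition $|x_j-y_j|\ge r$, where $r=64\pi dR_0/n$. By Markov's inequality, this event has probability at most $1/(16d)$. Note that $R_0/n$ and $r$ depend only on $d$ and $\beta$.

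Altogether, with probability at least $\frac12-\frac18-\frac1{16}>\frac14$, we have $x,y\in Q_0$, $\|x-y\|_\infty<r$ and $s(x)\ne s(y)$. At least $D/4$ distinct points $x$ occur in such pairs. A shortest lattice path from $x$ to $y$ contains an edge in $Q_0$ on which $s$ changes. Each edge arises from at most $(2r+1)^d$ points $x$, so there are at least $cn^d$ such edges.

Finally, take the largest $n$ with $R_0\le R$. If $C_1$ is large, then $n\ge\log(1/\delta)$ and $n\ge cR$.
\end{proof}

\subsection{The unsaturated samples}

The unsaturated samples may make up only a fraction of order $\lambda$ of the set \eqref{eq:Lambda}. They still control every band-limited function at a polynomial cost, because they come in many separated groups.

\begin{proposition}\label{prop:unsat}
For every sufficiently large $m$ there is $\theta_0=\theta_0(d,\beta,m)$ such that for all $f\in X$, $h\in\B_2$ and $0<\lambda\le\frac12$,
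\[
\lambda^{\theta_0}\|h\|_\infty\le\sup\{|h(y)|:\ y\in\Lambda_\lambda,\ |f(y)|\le\lambda/2\}.
\]
\end{proposition}

\begin{proof}
Let $\|h\|_\infty=1$ and denote the supremum by $\eta$. If $m\ge4\sqrt d$, Bernstein's inequality gives $x_0\in m^{-1}\ZZ^d$ with $|h(x_0)|\ge\frac12$. We may assume that $|f(x_0)|>\lambda/2$, since otherwise $\eta\ge\frac12$. Let $R=C_1\log(2/\lambda)$ and $Q=x_0+[-R,R]^d$.

Apply Proposition \ref{prop:signs} to the $m^d$ translates of $\ZZ^d$ that make up $m^{-1}\ZZ^d$. At least $(\eps_0/d)(mR)^d$ of the resulting edges have the same direction, say $e_1$. Let $W$ be the set of their left endpoints, and let $\eps_1=\eps_0/(2d\cdot3^d)$ be the constant in \eqref{eq:rich}.

On a rich line, choose a maximal $2$-separated set $t_1<\dots<t_n$ of zeros of $f$ in $Q$. Every point of $W$ on this line lies in some $(t_l-3,t_l+2)$, so $\eps_1R/5\le n\le2R$. Let $k\le m/2$ be an integer. To each $t_l$ we attach the first $k$ points of $(m\ell)^{-1}\ZZ$ in $[t_l,\infty)$. They give points of $\Lambda_\lambda$ within distance $\lambda/2$ of a zero, so $|f|\le\lambda/2$ there. We apply Lemma \ref{lem:lagrange} with $b=2$, $r=1$, $s=1/(m\ell)$ and $|I|=2R+1\le3R$. On each rich line within $Q$, it gives
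\begin{equation}\label{eq:line}
|h|\le nk\,(3Rm\ell)^{k-1}\Big(\frac{30e}{\eps_1}\Big)^{nk}\eta+\Big(\frac{30e}{\eps_1k}\Big)^{nk}.
\end{equation}

Let $C'$ and $m_0$ be the constants of Lemma \ref{lem:grid} in dimension $d-1$ for $\eps_1$ and $K=2$. For $d=1$, put $C'=m_0=0$. We fix $k\ge\max(30e^2,5(C'+2))/\eps_1$ and then any $m\ge\max(m_0,2k,4\sqrt d)$. Since $\ell\le e^R$, the right side of \eqref{eq:line} is at most $e^{C''R}\eta+e^{-(C'+2)R}$ with $C''=C''(d,\beta,m)$. Lemma \ref{lem:grid}, applied in the hyperplane through $x_0$ orthogonal to $e_1$, yields
\[
\tfrac12\le|h(x_0)|\le e^{(C'+C'')R}\eta+2e^{-2R}.
\]
For $d=1$ this holds directly. Hence $\eta\ge\frac15(\lambda/2)^{C_1(C'+C'')}$, which proves the claim.
\end{proof}

\subsection{The activated set in one variable}

For $d=1$, one estimate covers both activations and gives the correct exponents. We construct a function that is analytic off the activated set and decays like $e^{-a|y|}$. Its powers then compensate for the growth of any band-limited function. Put
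\begin{equation}\label{eq:k}
k=\lfloor\beta\rfloor+1,\qquad\gamma=\tfrac12(ka-1)\in(0,\tfrac12].
\end{equation}

\begin{proposition}\label{prop:oneD}
Let $d=1$, $f\in X$ and $0<\tau\le1$. Let $s:\RR\to[-1,1]$ be $\tau^{-1}$-Lipschitz, and let $E\subseteq\RR$ be a closed set such that $sf=|f|>0$ on $\RR\setminus E$. For every $h\in\B_{1+\gamma}$ and every interval $J$ of length $\frac14$,
\[
|h(x)|\,|f(x)|^k\le C\tau^{-k}\sup_E|h|
\]
for all $x\in J$ outside of a set of measure at most $\frac1{16}$.
\end{proposition}

\begin{proof}
We may assume that $J$ is centered at $0$. The inequality is trivial for $x\in E$. Let $\chi\in C_c^\infty(0,\infty)$ be real and equal to $1$ near $[a,1]$, and define the analytic signal $F$ by $\widehat F=2\chi\widehat f$. Then $\re F=f$ on $\RR$, and $F$ has spectrum in $[a,1]$. For $z=x+iy$ with $y\ge0$, we have $|F(z)|+|F'(z)|\le Ce^{-ay}$, and hence
\begin{equation}\label{eq:F}
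|F(z)|\le Ce^{-ay}(|F(x)|+y).
\end{equation}
On $\RR$, define $\alpha=s\cdot\arcsin(\im F/|F|)$, with $\alpha=0$ at zeros of $F$. Then $|\alpha|\le\pi/2$. Off $E$, it is the argument of $\operatorname{sign}(f)F$, so $Fe^{-i\alpha}$ is real there. The map $\zeta\mapsto\arcsin(\im\zeta)$ is Lipschitz on the unit circle. Therefore, whenever $r(x):=\tau|F(x)|$ is positive,
\begin{equation}\label{eq:alpha}
|\alpha(t)-\alpha(x)|\le C\min\big(1,|t-x|/r(x)\big)\qquad\text{for all }t\in\RR.
\end{equation}

For $y>0$ let
\[
U(z)=\frac1\pi\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\alpha(t)\,dt .
\]
Then $\im U$ is the Poisson integral of $\alpha$, so $|\im U|\le\pi/2$. Also $\re U(i)=0$. The Schwarz--Pick lemma for this strip gives $|U'(z)|\le1/y$. Integrating along the hyperbolic geodesic from $i$, we obtain
\begin{equation}\label{eq:pick}
e^{|\re U(z)|}\le(1+|z|^2)/y.
\end{equation}
For $0<y\le r=r(x)$, we use \eqref{eq:alpha} instead and get
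\[
|U'(z)|=\frac1\pi\Big|\int\frac{\alpha(t)-\alpha(x)}{(t-z)^2}\,dt\Big|\le\frac Cr\log\frac{2r}y.
\]
Thus $|U(z)-U(x+ir)|\le C$ in this range. Together with \eqref{eq:pick}, this gives $|e^{-U(z)}|\le C(1+|z|^2)/\max(y,r(x))$ for all $y>0$. By \eqref{eq:F}, the function $\Phi=Fe^{-U}$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le C\tau^{-1}(1+|z|^2)e^{-a|y|}.
\end{equation}
Since $\alpha$ is locally Lipschitz off $E$, the function $U$ extends continuously to $\RR\setminus E$ with $\im U=\alpha$. So $\Phi$ is real there. By reflection, $\Phi$ is analytic on $\CC\setminus E$, and \eqref{eq:Phi} holds on this set.

Fix $x_1\in J\setminus E$ and consider
\[
H(z)=h(z)\,\Phi(z)^k\sinc\Big(\frac{\gamma(z-x_1)}{2k+1}\Big)^{2k+1}.
\]
As $ka=1+2\gamma$, we have $|H(z)|\le C\tau^{-k}|h(z)|e^{-(1+\gamma)|y|}/(1+|z|)$, which tends to $0$ at infinity. The maximum principle on $\CC\setminus E$ gives
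\[
|h(x_1)|\,|f(x_1)|^ke^{-k\re U(x_1)}\le|H(x_1)|\le C\tau^{-k}\sup_E|h|.
\]
It remains to bound $\re U(x_1)$ from above. We have $e^{\re U/2}\le\sqrt2\,\re e^{U/2}$, and $\re e^{U/2}$ is a positive harmonic function with value at most $1$ at $i$. Its Poisson representation gives $\int_{J\setminus E}e^{\re U/2}\,dx\le C$. Hence $\re U\le C$ on $J\setminus E$ outside of a set of measure $\frac1{16}$.
\end{proof}

\section{Stability bounds and their optimality}\label{sec:3}

From now on, we fix $m=m(d,\beta)$ large enough for Proposition \ref{prop:unsat}, and for Lemma \ref{lem:grid} with $\eps=\eps_0/(2d)$ and $K=2$.

\subsection{Stability of ReLU measurements}

We use a variant of the midpoint argument in \cite{FH}. The midpoint of two distant signals can be small, so we work with the two points
\[
u_1=\tfrac13(2f+g),\qquad u_2=\tfrac13(f+2g)
\]
of $X$. Let $h=f-g$. Then $\max(|u_1|,|u_2|)\ge|h|/6$ pointwise, and
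\begin{equation}\label{eq:third}
|\relu(f)-\relu(g)|\ge|h|/3\qquad\text{wherever }u_1\ge0\text{ or }u_2\ge0.
\end{equation}
Indeed, if $f\ge g$ at such a point, then $f-h/3=u_1\ge0$, and the left side equals $\min(f,h)$. The other case is symmetric.

\begin{theorem}\label{thm:relu}
There is $\theta=\theta(d,\beta)$ such that for all $f,g\in X$,
\[
c\,\|f-g\|_\infty^\theta\le\|\relu(f)-\relu(g)\|_{\ell^\infty(m^{-1}\ZZ^d)}.
\]
If $d=1$, then $\omega(\delta)\ge c\,\delta^{\lfloor\beta\rfloor+2}$.
\end{theorem}

\begin{proof}
Let $\delta=\|h\|_\infty\in(0,2]$ and denote the right side by $\eta$. Choose $x_0$ with $|h(x_0)|\ge\delta/2$ and $u\in\{u_1,u_2\}$ with $|u(x_0)|\ge\delta/12$. Let $R=C_1\log(12/\delta)$. A lattice point belongs to $2d$ edges. So by Proposition \ref{prop:signs}, we have $u\ge0$ at no fewer than $\frac{\eps_0}{2d}(mR)^d$ points of $m^{-1}\ZZ^d$ in $x_0+[-R,R]^d$. At these points, $|h|\le3\eta$ by \eqref{eq:third}. Lemma \ref{lem:grid}, applied to $h/\delta$, gives
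\[
\tfrac12\le3e^{CR}\eta/\delta+e^{-2}.
\]
Hence $\eta\ge c\,\delta^{1+CC_1}$.

Now let $d=1$. By Bernstein's inequality, $|h|\ge\delta/2$ on an interval $J$ of length $\frac14$. Some $u\in\{u_1,u_2\}$ satisfies $|u|\ge\delta/12$ on at least half of $J$. We apply Proposition \ref{prop:oneD} to $u$ with $s=-1$, $\tau=1$ and $E=\{u\ge0\}$. It gives $\delta^{k+1}\le C\sup_E|h|$, and \eqref{eq:third} completes the proof.
\end{proof}

The next proposition completes Theorem 1(i).

\begin{proposition}
For every $1\le p\le\infty$, ReLU has no positive lower Lipschitz bound on $X$ with respect to the $L^p$ norm.
\end{proposition}

\begin{proof}
Let $B$ be a closed ball. If a real measure on $B$ annihilates $PW_S$, then its Fourier transform is entire and vanishes on $S$, so the measure is zero. Thus the restrictions of $PW_S$ are dense in $C(B)$. After scaling, we find $f\in X$ with $\|f\|_\infty\le\frac12$ and $f<0$ on $B$. Fix a non-zero Schwartz function $h\in PW_S$. For small $t>0$, we have $f+th\in X$ and
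\[
\|\relu(f+th)-\relu(f)\|_p\le t\|h\|_{L^p(\RR^d\setminus B)}.
\]
The last norm tends to $0$ as $B$ exhausts $\RR^d$.
\end{proof}

\subsection{Stability of saturated measurements}

For $f,g\in X$, put $h=f-g$ and $\Delta=\sat(f)-\sat(g)$. Since $|h|\le2$, we have
\begin{equation}\label{eq:clip}
|\Delta|\ge\min(|h|,\lambda/2)\ge\lambda|h|/4\qquad\text{wherever }|f|\le\lambda/2.
\end{equation}

\begin{theorem}\label{thm:sat}
There is $\theta=\theta(d,\beta)$ such that for all $f,g\in X$, $0<\lambda\le\frac12$ and $1\le p\le\infty$,
\[
\lambda^\theta\|f-g\|_p\le\min\big\{\|\sat(f)-\sat(g)\|_p,\ \|\sat(f)-\sat(g)\|_{\ell^p(\Lambda_\lambda)}\big\}.
\]
If $d=1$, then $\kappa(\lambda)\ge c\,\lambda^{2\lfloor\beta\rfloor+7/2}$ for all sufficiently small $\lambda$.
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:unsat} to $h\,\varphi(\cdot-x)\in\B_2$. With \eqref{eq:clip}, this gives
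\begin{equation}\label{eq:pointwise}
|h(x)|\le4\lambda^{-\theta_0-1}\sup_{y\in\Lambda_\lambda}|\Delta(y)|\,|\varphi(y-x)|\qquad\text{for all }x\in\RR^d.
\end{equation}
This settles $p=\infty$. For $p<\infty$, we take $p$-th powers, bound the supremum by the sum, and integrate in $x$. We obtain $\|h\|_p\le C\lambda^{-\theta_0-1}\|\Delta\|_{\ell^p(\Lambda_\lambda)}$. As $X$ is translation invariant, the same holds for every $\Lambda_\lambda+z$. Averaging the $p$-th powers over $z\in[0,1)^d$ yields $\|h\|_p\le C\lambda^{-\theta_0-2}\|\Delta\|_p$. Since $\lambda\le\frac12$, the constants can be absorbed into the exponent.

Now let $d=1$, with $k$ and $\gamma$ as in \eqref{eq:k}. Put $\tau=\lambda/4$, $E=\{|f|\le\tau\}$ and $E'=\{|f|\le2\tau\}$. For $v\in\B_{1+\gamma}$, there is an interval $J$ of length $\frac14$ on which $|v|\ge\|v\|_\infty/2$. Either $J$ meets $E$, or $|f|>\tau$ on $J$ and we apply Proposition \ref{prop:oneD} with $s=\sigma_\tau(f)/\tau$. In both cases,
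\[
\|v\|_\infty\le C\lambda^{-2k}\sup_E|v|.
\]
If $t\in E$, then $I=[t,t+\tau]\subseteq E'$, and $|v|\le(2/\tau)^{1/2}\|v\|_{L^2(E')}$ on half of $I$. By \eqref{eq:remez} with $N=2k+1$,
\[
\sup_E|v|\le C\lambda^{-1/2}\|v\|_{L^2(E')}+C\lambda^{2k+1}\|v\|_\infty.
\]
For small $\lambda$, these two estimates give $\|v\|_\infty\le C\lambda^{-2k-1/2}\|v\|_{L^2(E')}$. We take $v=h\,\varphi(\gamma(\cdot-x))$, square, and integrate in $x$. With \eqref{eq:clip}, we conclude that
\[
\|h\|_2\le C\lambda^{-2k-1/2}\|h\|_{L^2(E')}\le C\lambda^{-2k-3/2}\|\Delta\|_2.\qedhere
\]
\end{proof}

The estimate \eqref{eq:pointwise} also covers finite frames. If $f$ and $g$ have period $L\in\NN$ in each variable, we may integrate over one period and obtain the same bound with both norms taken over $[0,L)^d$. For large $L$, these signals span a space of dimension $n$ comparable to $L^d$. We thus get explicit frames of $O(n/\lambda)$ vectors whose lower Lipschitz bound on the peak-limited signals does not depend on $n$.

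Theorem \ref{thm:sat} extends the reconstruction of Landau and Miranker to hard clipping. The following iteration is a projected form of those in \cite{AFGJR,LM}, and it uses only the in-band part of the clipped signal. Let $\Pi$ be the orthogonal projection of $L^2$ onto $PW_S$, and let $\Pi_X$ be the metric projection onto $X\cap L^2$.

\begin{corollary}
Let $f\in X\cap L^2$ and $0<\lambda\le\frac12$. Put $f_0=0$ and
\[
f_{j+1}=\Pi_X\big(f_j+\Pi\sat(f)-\Pi\sat(f_j)\big).
\]
Then $\|f-f_j\|_2\le(1-\lambda^{2\theta})^{j/2}\|f\|_2$.
\end{corollary}

\begin{proof}
Take $g=f_j$. At each point, $\Delta$ lies between $0$ and $h$. Both projections are non-expansive, so
\[
\|f-f_{j+1}\|_2^2\le\|h-\Delta\|_2^2\le\|h\|_2^2-\|\Delta\|_2^2\le(1-\lambda^{2\theta})\|h\|_2^2.\qedhere
\]
\end{proof}

We turn to necessary conditions. As for finite frames, a lower Lipschitz bound forces a lower frame bound on the activated measurements. In the next two statements, $S$ may be any non-empty symmetric compact set that is the closure of its interior, with $X$ and $\kappa$ defined accordingly.

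\begin{lemma}\label{lem:local}
Let $\mu$ be Lebesgue measure or the counting measure of a uniformly discrete set. Suppose that $\kappa\|f-g\|_2\le\|\sat(f)-\sat(g)\|_{L^2(\mu)}$ for all $f,g\in X\cap L^2$. If $f\in X$ has spectrum in the interior of $S$ and $\|f\|_\infty<1$, then
\[
\kappa^2\|h\|_2^2\le\int_{\{|f|\le\lambda\}}h^2\,d\mu\qquad\text{for all }h\in PW_S.
\]
\end{lemma}

\begin{proof}
For small $r,t>0$, the functions $f_r=f\,\varphi(r\,\cdot)$ and $f_r+th$ lie in $X\cap L^2$. The quotient $|\sat(f_r+th)-\sat(f_r)|/t$ is bounded by $|h|\in L^2(\mu)$. As $t\to0$, it tends to $0$ wherever $|f_r|>\lambda$. We let $t\to0$ and then $r\to0$, using dominated convergence.
\end{proof}

Let $D^-(\Lambda)=\liminf_{R\to\infty}\inf_x\#(\Lambda\cap(x+[0,R]^d))/R^d$. Landau's theorem \cite{Landau} states that if $\Lambda$ is uniformly discrete and $\sum_\Lambda|h|^2\ge A\|h\|_2^2$ on $PW_S$ for some $A>0$, then $D^-(\Lambda)\ge|S|/(2\pi)^d$. The following completes Theorem 1(ii).

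\begin{proposition}\label{prop:necessary}
Let $0<\lambda\le\frac12$.
\begin{enumerate}
\item[(i)] We have $\kappa(\lambda)>0$ if and only if $0\notin S$.
\item[(ii)] If $\Lambda$ is uniformly discrete and $f\mapsto\sat(f)|_\Lambda$ has a positive lower Lipschitz bound from $X\cap L^2$ to $\ell^2(\Lambda)$, then $D^-(\Lambda)\ge|S|/(2\lambda(2\pi)^d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $0\notin S$, then Theorem \ref{thm:sat} applies after a dilation. If $0\in S$, we use Lemma \ref{lem:local} with $f(x)=\frac34\cos(\xi\cdot x)$ and let $\xi\to0$ in the interior of $S$. The set $\{|f|\le\lambda\}$ leaves every ball, so $\kappa(\lambda)=0$.

For (ii), fix $\xi$ in the interior of $S$ and let $\Lambda(t)=\{y\in\Lambda:\frac12|\cos(\xi\cdot y+t)|\le\lambda\}$. By Lemma \ref{lem:local} and Landau's theorem, $D^-(\Lambda(t))\ge|S|/(2\pi)^d$ for every $t$. Each $y\in\Lambda$ belongs to $\Lambda(t)$ for a fraction $\frac2\pi\arcsin(2\lambda)\le2\lambda$ of all $t\in[0,2\pi]$. The claim follows from Fatou's lemma along a sequence of cubes that realizes $D^-(\Lambda)$.
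\end{proof}

\subsection{Optimality of the exponents}

We return to the annulus $S$. The exponent $2\beta$ has two sources. A signal can stay saturated on a long interval, and a perturbation can vanish to order almost $\beta$ at each of the remaining zero crossings. Each effect costs about $\lambda^\beta$, and we show that they can occur together. High-pass signals with long intervals of constant sign are classical; see \cite{EN}. We build a band-limited one from the Chebyshev polynomial $T_n$.

\begin{theorem}\label{thm:sharp}
For every $\eps>0$ there is $\beta_0$ such that for all $\beta\ge\beta_0$, all $d\ge1$, and all sufficiently small $\lambda$ and $\delta$,
\[
\kappa(\lambda)\le\lambda^{(2-\eps)\beta},\qquad\omega(\delta)\le\delta^{(1-\eps)\beta}.
\]
\end{theorem}

\begin{proof}
It suffices to prove this with $6\eps$ in place of $\eps$, for $\eps<\frac16$. Let $\varrho=3+2\sqrt2$, and fix $0<\eta<\frac12$ with $(2\eta)^\eps\le\varrho^{-2}$. Let $Z$ be the set of points within distance $2\eta$ of $\frac\pi2+\pi\ZZ$. Put $\zeta(t)=1+2\cos t$ and $k=\lfloor(1-2\eps)\beta\rfloor$, and let $n$ be a large integer.

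\emph{Step 1: A high-pass signal.} Let $G$ be the inverse of $w\mapsto\frac12(w+w^{-1})$ that maps $\CC\setminus[-1,1]$ into the unit disc. Then $G(1+z+z^{-1})$ is analytic and bounded by $1$ in the unit disc, and it vanishes at $0$. The real part of its $n$-th power has the boundary values
\[
f_0(t)=\begin{cases}T_n(\zeta(t))&\text{if }\cos t\le0,\\ G(\zeta(t))^n&\text{if }\cos t>0\end{cases}
\]
at $z=e^{it}$. Hence $|f_0|\le1$, and $f_0$ has no frequencies $|j|<n$. Since $G(3)=1/\varrho$, we have $f_0\ge\varrho^{-n}$ where $\cos t>0$.

If $t\notin Z$, then $f_0$ extends analytically to a neighborhood of the closed disc of radius $\eta$ about $t$, and it is bounded by $9^n$ on this disc. Indeed, $|\zeta|\le4$ there, and $\re\zeta>1$ there if $\cos t>0$.

\emph{Step 2: Making it band-limited.} Let $M=100n/\eta$ and
\[
w(s)=\sinc(100s/\eta)^n,\qquad K(s)=w(s)\frac{\sin Ms}{\pi s},\qquad f_1=f_0*K.
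\]
Then $f_1$ is a real trigonometric polynomial with frequencies $n\le|j|\le2M$, and $\|f_1\|_\infty\le\|K\|_1\le n$. Let $t\notin Z$ and $u(s)=f_0(t-s)w(s)$. Let $C_+$ and $C_-$ be the upper and lower semicircles from $-\eta$ to $\eta$. By the residue theorem,
\[
\int_{-\eta}^\eta u(s)\frac{\sin Ms}{\pi s}\,ds=f_0(t)+\int_{C_+}\frac{u(s)e^{iMs}}{2\pi is}\,ds-\int_{C_-}\frac{u(s)e^{-iMs}}{2\pi is}\,ds.
\]
We have $|w(s)|\le(\eta/(100|s|))^ne^{M|\im s|}$. So the two semicircles contribute at most $(9/100)^n$, and $\int_{|s|>\eta}|K|\le100^{-n}$. Consequently,
\begin{equation}\label{eq:approx}
|f_1-f_0|\le10^{-n}\le\tfrac14\varrho^{-n}\qquad\text{outside of }Z.
\end{equation}

\emph{Step 3: The perturbation.} Let $p(t)=T_n(\zeta(t))(\cos t)^{\lceil\eps n\rceil}$. On $Z$, we have $|p|\le\varrho^n(2\eta)^{\eps n}\le\varrho^{-n}$. If $t\notin Z$ and $f_1(t)\le\frac12\varrho^{-n}$, then \eqref{eq:approx} forces $\cos t<0$, and hence $|p(t)|\le|f_0(t)|$. It follows that
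\begin{equation}\label{eq:small}
|p|\le1\ \text{ where }f_1\le\tfrac12\varrho^{-n},\qquad |p|\le\varrho^{-n}\ \text{ where }|f_1|\le\tfrac12\varrho^{-n}.
\end{equation}
On the other hand, $T_n(\zeta)\ge\frac12G(\zeta)^{-n}$ for $\zeta>1$. So for large $n$, we have $|p|\ge\varrho^{(1-\eps)n}$ on an interval $I_\eps$ about $0$ that depends only on $\eps$.

The real trigonometric polynomials of degree at most $n$ form a space of dimension $2n+1$. We can therefore choose such a polynomial $q$ with $\|q\|_\infty=1$ for which $h_1=p^kq$ has no frequencies $|j|<n$. By \eqref{eq:remez} with $I=[-\pi,\pi]$, $b=n$ and $N=\lceil2\pi e^2n\rceil$, we have $\sup_{I_\eps}|q|\ge\varrho^{-C_\eps n}$, where $C_\eps$ depends only on $\eps$. Thus
\begin{equation}\label{eq:large}
\|h_1\|_\infty\ge\varrho^{((1-\eps)k-C_\eps)n}.
\end{equation}
For $n\ge k$, the degree of $h_1$ is at most $((1+\eps)k+2)n$.

\emph{Step 4: Conclusion.} For $x\in\RR^d$, put $t=(1+\eps)ax_1/n$ and
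\[
f(x)=\frac{f_1(t)}{2n},\qquad h(x)=\frac{h_1(t)}{\|h_1\|_\infty},\qquad\lambda_n=\frac{\varrho^{-n}}{4n}.
\]
Since $(1+\eps)^2(1-2\eps)<1$, the spectra of $f$ and $h$ lie in the interior of $S$ once $\beta$ is large in terms of $\eps$. Also $\|f\|_\infty\le\frac12$.

We apply Lemma \ref{lem:local} to $f$ and $h\,\varphi(r\,\cdot)$. As $r\to0$, the ratio $\|h\,\varphi(r\,\cdot)\|_2^2/\|\varphi(r\,\cdot)\|_2^2$ tends to the mean of $h^2$, which is at least $1/(2\deg h_1+1)$. By \eqref{eq:small} and \eqref{eq:large},
\[
\kappa(\lambda_n)\le C\sqrt n\sup_{\{|f|\le\lambda_n\}}|h|\le C\sqrt n\,\varrho^{-((2-\eps)k-C_\eps)n}.
\]
The signals $-f$ and $-f+\lambda_nh$ belong to $X$ and are at uniform distance $\lambda_n$. Both are negative where $f>\lambda_n$. Again by \eqref{eq:small} and \eqref{eq:large},
\[
\omega(\lambda_n)\le\sup_{\{f\le\lambda_n\}}|h|\le\varrho^{-((1-\eps)k-C_\eps)n}.
\]
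The function $\omega$ is non-decreasing. So is $\kappa$, because $\sat=\sat\circ\sigma_{\lambda'}$ for $\lambda\le\lambda'$. Moreover, $\log(1/\lambda_{n+1})\sim n\log\varrho$. For large $\beta$, we have $(2-\eps)k-C_\eps>(2-6\eps)\beta$ and $(1-\eps)k-C_\eps>(1-6\eps)\beta$, which proves both bounds.
\end{proof}

Theorems \ref{thm:relu}, \ref{thm:sat} and \ref{thm:sharp} together give Theorem 1(iii). For $d\ge2$, they show that the optimal exponents are finite and grow at least linearly in $\beta$, but they do not determine the rate of growth.

\begin{problem}
Let $d\ge2$. Is $\limsup_{\lambda\to0}\log\kappa(\lambda)/\log\lambda$ bounded by a constant multiple of $\beta$?
\end{problem}

\subsection{Comparison with phase retrieval}

The usual example for the instability of phase retrieval \cite{CCD} is not affected by a spectral gap. Let $h\in X$ be a non-zero Schwartz function, and put $f=\frac12(h+h(\cdot-y))$ and $g=\frac12(h-h(\cdot-y))$. Then $\|f\pm g\|_p=\|h\|_p$, while
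\[
\big||f|-|g|\big|=\min(|h|,|h(\cdot-y)|)
\]
tends to $0$ in every $L^p$ as $|y|\to\infty$. For finite frames, injectivity implies Lipschitz stability for each of the three activations \cite{FH}. On band-pass signals they behave differently. In the uniform norm, the inverse is Lipschitz for saturation, H\"older but not Lipschitz for ReLU, and not uniformly continuous for phase retrieval.

\end{document}
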